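# Spectral Leakage and the Cost of Linearity in Minimax Regret Estimation of Stationary Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of $n$ consecutive samples of a stationary, proper complex Gaussian signal in white Gaussian noise of variance $\sigma^2$, when the signal spectrum is only known to lie between two constants $l$ and $u$. The criterion is the worst-case regret of Eldar and Merhav. We ask whether the Toeplitz covariance may be replaced, as is customary, by one that is diagonal in the Fourier basis. For linear estimators the replacement is exact. For nonlinear estimators it can give the wrong answer, however long the record.

Let $\epsilon=(u-l)/(2\sigma^2+u+l)$. In the diagonal model, nonlinear estimators remove only a fraction $O(\epsilon^2)$ of the linear minimax regret. We prove that for small $\epsilon$ and all $n\ge\epsilon^{-1}\ln^2(1/\epsilon)$, the true fraction is
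$$\frac{\sqrt{8/3}}{\pi}\,\epsilon\sqrt{\ln(1/\epsilon)}+O(\epsilon),$$
and that an explicit cubic estimator attains it. For long records, this law extends to continuous, nonvanishing channel responses, noise spectra and spectral bounds. When $u=\infty$ the diagonal model errs in the opposite direction. Its minimax regret is at most $1/4$ of the linear value, while the true one is at least $(n-1)/(3n)$ of that value.

## 1 Introduction

A Wiener filter is built from the spectrum of the signal, which is seldom known. A standard description of partial knowledge is the band model, in which the spectral density lies between given lower and upper bounds [1, 2]. Eldar and Merhav [3] proposed to judge an estimator by its worst-case *regret*, the excess of its mean-squared error (MSE) over that of the estimator matched to the true covariance. They found the best linear estimator when the covariance has known eigenvectors and each eigenvalue lies in a known interval. We call this the *diagonal model*. Later work retained linear estimators and enlarged the uncertainty model [4, 5].

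Two observations in [3] lead to our question. First, the diagonal model is motivated there by stationary signals, whose Toeplitz covariances are approximately diagonalized by the Fourier matrix [6]. Second, for a scalar Gaussian signal the minimax regret estimator is shown to be nonlinear, although a cubic estimator is found to gain little when the uncertainty is small. Together, these suggest that a long stationary record behaves like many independent scalar problems, in each of which nonlinearity is nearly useless. Is this so?

Existing theory does not decide the matter. Golubev, Nussbaum and Zhou [7] proved that a stationary Gaussian record is asymptotically equivalent to independent Gaussian observations, but they require Sobolev smoothness greater than $1/2$. The band model has no smoothness. The near-optimality of linear estimators over hyperrectangles [8] concerns the MSE and not the regret. The adaptive filters of [9, 10] compete with linear oracles under structural assumptions that the band model does not supply. We know of no earlier treatment of the question.

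We show that the answer is no, and that the reason is spectral leakage. In the diagonal model, nature can give all $n$ eigenvalues independent extreme values. A spectral density that switches between its bounds this quickly is blurred by the finite record, which pulls the eigenvalues away from the bounds. A density that switches slowly can be partly learned from the data. For small uncertainty we find the optimal compromise, including its constant. The logarithm in the answer is the one familiar from time and frequency limiting [11]. Here it has to be controlled uniformly over all bounded measurable spectra, which is done by the inequality in Proposition 1.

Section 2 formulates the problem. Section 3 gives two elementary benchmarks. Section 4 contains the main theorem, with a cubic estimator and a matching lower bound for all estimators. Section 5 extends it to general channels and spectra, and Section 6 treats large uncertainty.

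## 2 Problem Formulation

Boldface letters are vectors and matrices, $(\cdot)^*$ is the conjugate transpose, and $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. All Gaussian vectors are zero-mean and proper complex. We write $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. Frequencies lie on the circle $\mathbb R/\mathbb Z$, and $g_k$ is the $k$th Fourier coefficient of a function $g$. Let
$$\mathbf e_\nu=n^{-1/2}\big(e^{2\pi i\nu t}\big)_{t=0}^{n-1},\qquad \mathbf T(g)=n\int g(\nu)\,\mathbf e_\nu\mathbf e_\nu^*\,d\nu .\tag{1}$$
The Toeplitz matrix $\mathbf T(g)$ is a compression of multiplication by $g$. Hence $\mathbf T(1)=\mathbf I$ and
$$\|\mathbf T(g)\|\le\|g\|_\infty,\qquad \mathbf T(g)^*\mathbf T(g)\le\mathbf T(|g|^2),\qquad \operatorname{Tr}\mathbf T(g)=n\textstyle\int g.\tag{2}$$
With the Fejér weights $\omega_k=(1-|k|/n)_+$,
$$\|\mathbf T(g)\|_F^2=n\sum_k\omega_k|g_k|^2,\qquad \mathbf e_\nu^*\mathbf T(g)\mathbf e_\nu=\sum_k\omega_kg_ke^{2\pi ik\nu}.\tag{3}$$

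Let $\mathbf z$ be Gaussian with covariance $\Sigma$, let $\mathbf A$ be Hermitian, and put $Q_{\mathbf A}=\mathbf z^*\mathbf A\mathbf z-\operatorname{Tr}(\mathbf A\Sigma)$. For any matrix $\mathbf B$ and unit vector $\mathbf v$, Wick's formula gives
$$E(Q_{\mathbf A}\,\mathbf z^*\mathbf B\mathbf z)=\operatorname{Tr}(\mathbf A\Sigma\mathbf B\Sigma),\qquad E\big(Q_{\mathbf A}^2|\mathbf v^*\mathbf z|^2\big)\le\|\Sigma\|^3\big(\|\mathbf A\|_F^2+2\|\mathbf A\|^2\big).\tag{4}$$

Except in Section 5, the model is
$$\mathbf y=\mathbf x+\mathbf w,\qquad \mathbf C_w=\sigma^2\mathbf I,\qquad \mathbf C_x=\mathbf T(f),\qquad l\le f(\nu)\le u,\tag{5}$$
where $\mathbf x$ and $\mathbf w$ are independent Gaussian vectors, $\sigma>0$, $0\le l<u$, and $f$ is an unknown measurable function. For known $f$, the minimum MSE (MMSE) estimator is $\mathbf G_f\mathbf y=\mathbf y-\sigma^2\mathbf C_y^{-1}\mathbf y$. Since this is the conditional mean, the regret per sample of any estimator $\hat{\mathbf x}$ is
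$$\mathcal R(f,\hat{\mathbf x})=\tfrac1n\big(E\|\hat{\mathbf x}-\mathbf x\|^2-E\|\mathbf G_f\mathbf y-\mathbf x\|^2\big)=\tfrac1nE\|\hat{\mathbf x}-\mathbf G_f\mathbf y\|^2 .\tag{6}$$

We compare three minimax values:

- $R_n=\inf_{\hat{\mathbf x}}\sup_f\mathcal R(f,\hat{\mathbf x})$, the infimum being over all measurable estimators;
- $R_n^{\rm lin}$, the same with linear estimators only;
- $R_n^{\rm diag}$, the value over all measurable estimators in the diagonal model. Here $\mathbf C_x=\mathbf V\operatorname{diag}(\delta_i)\mathbf V^*$ with $l\le\delta_i\le u$, and $\mathbf V$ is a fixed unitary matrix such as the Fourier matrix.

For $u<\infty$, define
$$s=\sigma^2+\frac{u+l}2,\qquad \epsilon=\frac{u-l}{2s},\qquad f=\frac{u+l}2+s\epsilon g,\quad -1\le g\le1.\tag{7}$$
Thus $\epsilon$ is small when the bounds are tight, and also at low signal-to-noise ratio. The vector $\mathbf z=\mathbf y/\sqrt s$ has covariance $\Sigma=\mathbf I+\epsilon\mathbf D$, where $\mathbf D=\mathbf T(g)$. Every estimator can be written as $\hat{\mathbf x}=\mathbf y-\sigma^2s^{-1/2}\phi(\mathbf z)$, and then
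$$\mathcal R=\frac{\sigma^4}{sn}\,E\|\phi(\mathbf z)-\Sigma^{-1}\mathbf z\|^2.\tag{8}$$
The same formula holds in the diagonal model, with $\mathbf D=\mathbf V\operatorname{diag}(\theta_i)\mathbf V^*$ and $|\theta_i|\le1$.

## 3 Linear Estimators and the Diagonal Model

In the diagonal model, the linear estimator of [3, Theorem 3] has worst-case regret per sample
$$r=\sigma^4\left(\frac1{\sqrt{\sigma^2+l}}-\frac1{\sqrt{\sigma^2+u}}\right)^2 .\tag{9}$$
The first part of the next theorem is a direct adaptation of that result.

**Theorem 1 (Benchmarks).** *In the model (5) with $u<\infty$, for every $n$,*

1. $R_n^{\rm lin}=r$;
2. $(1-C\epsilon^2)\,r\le R_n^{\rm diag}\le r$, *where $C$ is an absolute constant.*

*Proof.* Let $\lambda=(1-\epsilon^2)^{-1/2}$, so that $r=2\lambda(\lambda-1)\sigma^4/s$. The estimator of [3] is $\phi=\lambda\mathbf z$, for which
$$E\|\lambda\mathbf z-\Sigma^{-1}\mathbf z\|^2=\operatorname{Tr}(\lambda^2\Sigma-2\lambda\mathbf I+\Sigma^{-1})=2\lambda(\lambda-1)n-\lambda^2\epsilon^2\operatorname{Tr}\big((\mathbf I-\mathbf D^2)\Sigma^{-1}\big).\tag{10}$$
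Since $\|\mathbf D\|\le1$, its regret is at most $r$ in both models.

Suppose that $\phi=\mathbf M\mathbf z$ has regret at most $a^2\sigma^4/s$ for both $g\equiv\pm1$. Then $\|\mathbf M-(1\pm\epsilon)^{-1}\mathbf I\|_F\le a\sqrt{n/(1\pm\epsilon)}$. The triangle inequality gives $a\ge(1-\epsilon)^{-1/2}-(1+\epsilon)^{-1/2}$, which proves the first part.

For the second part we may assume $\epsilon\le1/2$. Give the $\theta_i$ independent uniform signs. Since $(1+\epsilon\theta)^{-1}=\lambda^2(1-\epsilon\theta)$, the Bayes regret of one coordinate is
$$\frac{\sigma^4}{s}\,\lambda^4\epsilon^2\,E\big[|z|^2\big(1-E(\theta|z)^2\big)\big].$$
Here $E(\theta|z)=\tanh(\lambda^2\epsilon|z|^2-\operatorname{artanh}\epsilon)=O(\epsilon(1+|z|^2))$. Thus the Bayes regret and $r$ both equal $(1+O(\epsilon^2))\epsilon^2\sigma^4/s$. □

## 4 Minimax Regret for Small Uncertainty

Let $\widehat{\mathbf C}_y$ be the Toeplitz sample covariance, whose $(t,t')$ entry is $\frac1n\sum_{a-b=t-t'}y_a\bar y_b$. Let $\circ$ denote the entrywise product.

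**Theorem 2 (Cost of linearity).** *There are absolute constants $\epsilon_0>0$ and $C$ such that, in the model (5), for $\epsilon\le\epsilon_0$ and all $n\ge\epsilon^{-1}\ln^2(1/\epsilon)$,*
$$\left|\,1-\frac{R_n}{R_n^{\rm lin}}-c_0\,\epsilon\sqrt{\ln(1/\epsilon)}\,\right|\le C\epsilon,\qquad c_0=\frac{\sqrt{8/3}}{\pi}.\tag{11}$$
*The same bound holds with $R_n$ replaced by the worst-case regret of the cubic estimator*
$$\hat{\mathbf x}=\Big(1-\frac{\sigma^2}s\Big)\mathbf y+\frac{\sigma^2\epsilon^2K}{s^2}\big[\mathbf W\circ(\widehat{\mathbf C}_y-s\mathbf I)\big]\mathbf y,\tag{12}$$
*where $K=(\pi\epsilon)^{-1}\sqrt{\tfrac32\ln(1/\epsilon)}$ and $\mathbf W_{tt'}=\operatorname{sinc}^2\big((t-t')K/n\big)$.*

*Proof.* We first simplify the loss. We then bound the regret of (12) for every spectrum, and finally construct a prior under which no estimator does better. All implied constants are absolute.

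Put $\eta=\epsilon^2K$, so that $c_0\epsilon\sqrt{\ln(1/\epsilon)}=\frac43\eta$. For small $\epsilon$ we have $n\ge K\ln K\ge2K$ and
$$\frac{\ln K}{\pi^2K}=\frac23\eta+O(\epsilon),\qquad \frac{\ln\ln K}{K}=O(\epsilon),\qquad(\eta\ln K)^{3/2}=O(\epsilon).\tag{13}$$

*Part 1: the loss.* Write $\phi=\mathbf z-\epsilon\psi$. Since $\Sigma^{-1}=\mathbf I-\epsilon\mathbf D\Sigma^{-1}$, (8) gives
$$\mathcal R/r=(1+O(\epsilon^2))\,\tfrac1nE\|\psi-\mathbf D\Sigma^{-1}\mathbf z\|^2 .$$
Moreover, $E\|\mathbf D\Sigma^{-1}\mathbf z-\mathbf D\mathbf z\|^2=\epsilon^2\operatorname{Tr}(\mathbf D^4\Sigma^{-1})\le2\epsilon^2n$. By the triangle inequality in $L^2$, it therefore suffices to study
$$\rho(g,\psi)=\tfrac1nE\|\psi(\mathbf z)-\mathbf D\mathbf z\|^2.\tag{14}$$
We must show that $\sup_g\rho\le1-\frac43\eta+O(\epsilon)$ for the estimator (12), and that $\sup_g\rho\ge1-\frac43\eta-O(\epsilon)$ for every estimator.

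*Part 2: the upper bound.* Let $\Lambda_\nu(\mu)=(1-n|\mu-\nu|/K)_+$, with distance measured on the circle, and let $\mathbf A_\nu=\mathbf T(\Lambda_\nu)$. By (2),
$$0\le\mathbf A_\nu\le\mathbf I,\qquad\operatorname{Tr}\mathbf A_\nu=K,\qquad\|\mathbf A_\nu\|_F^2\le n\textstyle\int\Lambda_\nu^2=\frac23K.\tag{15}$$
The kernel $(n/K)\Lambda_0$ has Fourier coefficients $\operatorname{sinc}^2(kK/n)$, and $\widehat{\mathbf C}_y$ is the Toeplitz matrix of the periodogram $|\mathbf e_\nu^*\mathbf y|^2$. Hence (12) corresponds to
$$\psi=\mathbf T(\hat g)\mathbf z,\qquad \hat g(\nu)=\epsilon(\mathbf z^*\mathbf A_\nu\mathbf z-K)=\epsilon Q_{\mathbf A_\nu}+\epsilon^2\operatorname{Tr}(\mathbf A_\nu\mathbf D).\tag{16}$$
The last term has modulus at most $\eta$.

Define two numbers in $[0,1]$, the *leakage* and the *variation* of $g$:
$$\mathcal L(g)=1-\sum_k\omega_k|g_k|^2,\qquad\mathcal V(g)=1-\sum_k\operatorname{sinc}^2(kK/n)|g_k|^2.\tag{17}$$
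We expand the square in (14). By (3), $\frac1nE\|\mathbf D\mathbf z\|^2=1-\mathcal L(g)+O(\epsilon)$. By (2), (4) and (15),
$$\tfrac1nE\|\psi\|^2\le\int E\big(\hat g(\nu)^2|\mathbf e_\nu^*\mathbf z|^2\big)d\nu\le(1+\epsilon)^3\Big(\epsilon\sqrt{\tfrac23K+2}+\eta\Big)^2=\tfrac23\eta+O(\epsilon).\tag{18}$$
For the cross term, (1) and (4) give
$$\begin{aligned}\tfrac1nE(\psi^*\mathbf D\mathbf z)&=\int\Big[\epsilon^2\operatorname{Tr}(\mathbf A_\nu\mathbf D)\,\mathbf e_\nu^*\mathbf D\Sigma\mathbf e_\nu+\epsilon\,\mathbf e_\nu^*\mathbf D\Sigma\mathbf A_\nu\Sigma\mathbf e_\nu\Big]d\nu\\&=\epsilon^2\int\operatorname{Tr}(\mathbf A_\nu\mathbf D)\,\mathbf e_\nu^*\mathbf D\mathbf e_\nu\,d\nu+O(\epsilon).\end{aligned}\tag{19}$$
For every bounded real function $m$, (3) and Parseval's identity yield
$$\begin{aligned}\frac1K\int\operatorname{Tr}\big(\mathbf A_\nu\mathbf T(m)\big)\,\mathbf e_\nu^*\mathbf T(m)\mathbf e_\nu\,d\nu&=\sum_k\omega_k^2\operatorname{sinc}^2(kK/n)|m_k|^2\\&=\sum_k\operatorname{sinc}^2(kK/n)|m_k|^2+O\Big(\frac1K\int m^2\Big).\end{aligned}\tag{20}$$
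The last step uses $1-\omega_k^2\le2|k|/n$ and $\operatorname{sinc}^2t\le1/(\pi|t|)$. The cross term is therefore $\eta(1-\mathcal V(g))+O(\epsilon)$, and
$$\rho(g,\psi)\le1-\tfrac43\eta-\big[\mathcal L(g)-2\eta\,\mathcal V(g)\big]+O(\epsilon).\tag{21}$$

It remains to show that a spectrum cannot vary without leaking. This is the content of the following proposition, proved in Appendix A.

**Proposition 1 (Leakage inequality).** *For every measurable $g$ with values in $[-1,1]$, every $K>0$ and all positive integers $n$ and $J$,*
$$\mathcal L(g)\ge\frac{6K}{2\pi^2K^2+3J^2}\Big(\sum_{j=1}^J\frac1j\Big)\,\mathcal V(g).$$

For $J=\lfloor K/\ln K\rfloor$, the coefficient is $3\ln K/(\pi^2K)+O(\ln\ln K/K)$, which equals $2\eta+O(\epsilon)$ by (13). The bracket in (21) is thus at least $-O(\epsilon)$, and the upper bound follows.

*Part 3: the lower bound.* Split the circle into $q=\lfloor n/(K\ln K)\rfloor$ equal arcs, called blocks. Independently in each block, lay down a grid of spacing $K/n$ with a uniformly distributed offset. Let $g$ equal an independent uniform sign on each resulting cell.

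The covariance $c_\nu(\mu)=E[g(\nu)g(\mu)]$ vanishes outside the block of $\nu$ and satisfies $0\le c_\nu\le\Lambda_\nu$. It equals $\Lambda_\nu(\mu)$ unless a block boundary lies on the shorter arc between $\nu$ and $\mu$.

We first bound the mean leakage. For $\tau\in\mathbb R$, let
$$\Gamma(\tau)=1-\int g(\nu)g(\nu+\tau/n)\,d\nu=1-\sum_k|g_k|^2e^{2\pi ik\tau/n}.\tag{22}$$
The Fourier transform of $\operatorname{sinc}^2$ is a triangle, so $\mathcal L(g)=\int_{\mathbb R}\operatorname{sinc}^2(\tau)\Gamma(\tau)\,d\tau$. A shift by $\tau/n$ crosses a block boundary for a set of $\nu$ of measure at most $q|\tau|/n$. Hence $E\,\Gamma(\tau)\le\min(1,|\tau|/K')$, where
$$\frac1{K'}=\frac1K+\frac qn=\frac{1+O(1/\ln K)}K .$$
Therefore
$$E\,\mathcal L(g)\le\frac2{\pi^2K'}\Big(\int_0^{K'}\frac{\sin^2\pi\tau}{\tau}\,d\tau+1\Big)=\frac{\ln K+O(1)}{\pi^2K}=\tfrac23\eta+O(\epsilon).\tag{23}$$

The Bayes rule for (14) is $\mathbf T(\bar g)\mathbf z$, where $\bar g(\nu)=E(g(\nu)|\mathbf z)$. By orthogonality and (2), every $\psi$ satisfies
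$$\sup_g\rho(g,\psi)\ge(1-\epsilon)\big(1-E\,\mathcal L(g)\big)-\int E\big(\bar g(\nu)^2|\mathbf e_\nu^*\mathbf z|^2\big)\,d\nu.\tag{24}$$
The integral measures what can be learned from the record. We bound it by a dimension-free estimate, proved in Appendix B.

**Proposition 2.** *Let $\theta\in[-1,1]$ be a zero-mean random variable, and let $\Delta$ be a random Hermitian matrix with $\|\Delta\|_F\le\kappa$. Given $(\theta,\Delta)$, let $\xi$ be Gaussian with covariance $\mathbf I+\Delta$. Put $\mathbf M=E(\theta\Delta)$. If $\kappa$ is below an absolute constant, then for every unit vector $\mathbf v$,*
$$E\big(E(\theta|\xi)^2|\mathbf v^*\xi|^2\big)\le\|\mathbf M\|_F^2+2\|\mathbf M\|^2+O(\kappa^3).$$

Fix $\nu$ in a block $\mathcal B$. By Jensen's inequality, revealing $g$ outside $\mathcal B$ can only increase the integrand in (24). Condition on those values, and set
$$\Sigma_0=\mathbf I+\epsilon\mathbf T(g1_{\mathcal B^c}),\qquad \xi=\Sigma_0^{-1/2}\mathbf z,\qquad\Delta=\epsilon\,\Sigma_0^{-1/2}\mathbf T(g1_{\mathcal B})\Sigma_0^{-1/2},\qquad\theta=g(\nu).$$
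The block has length at most $2K\ln K/n$, so we may take $\kappa^2=O(\eta\ln K)$. Independence of the blocks gives $E\theta=0$ and $\mathbf M=\epsilon\Sigma_0^{-1/2}\mathbf T(c_\nu)\Sigma_0^{-1/2}$. Also $\mathbf e_\nu^*\mathbf z=(\Sigma_0^{1/2}\mathbf e_\nu)^*\xi$, where $\|\Sigma_0^{1/2}\mathbf e_\nu\|^2\le1+\epsilon$. Proposition 2 and (13) now give
$$E\big(\bar g(\nu)^2|\mathbf e_\nu^*\mathbf z|^2\big)\le(1+O(\epsilon))\,\epsilon^2\|\mathbf T(c_\nu)\|_F^2+O(\epsilon)\le\tfrac23\eta+O(\epsilon),\tag{25}$$
because $\|\mathbf T(c_\nu)\|_F^2\le n\int\Lambda_\nu^2$. Substituting (23) and (25) into (24) gives the lower bound $1-\frac43\eta-O(\epsilon)$. □

The estimator (12) is the first-order expansion of a plug-in Wiener filter whose covariance estimate is $s\mathbf I+\eta\,\mathbf W\circ(\widehat{\mathbf C}_y-s\mathbf I)$. It can be computed in $O(n\log n)$ operations. To the accuracy of (11), no estimator of higher degree improves on it.

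The proof also explains the constant. With cells of width $K/n$, nature loses about $\ln K/(\pi^2K)$ to leakage and $\frac23\epsilon^2K$ to learning. The value of $K$ in the theorem balances these two losses.

## 5 General Channels and Spectra

The same mechanism acts separately at each frequency. Consider
$$\mathbf y=\mathbf H\mathbf x+\mathbf w,\quad\mathbf H=\mathbf T(h),\quad\mathbf C_w=\mathbf T(f_w),\quad\mathbf C_x=\mathbf T(f),\quad|f(\nu)-f_0(\nu)|\le\epsilon\,d(\nu),\tag{26}$$
where $\mathbf x$ and $\mathbf w$ are independent Gaussian vectors. Define $R_n$ and $R_n^{\rm lin}$ by (6), with $\mathbf G_f=\mathbf C_x\mathbf H^*\mathbf C_y^{-1}$. The following theorem is proved in Appendix C.

**Theorem 3 (General band model).** *In the model (26), let $f_0$, $f_w$ and $d$ be continuous and positive, and let $h$ be continuous and nowhere zero. Put*
$$s=|h|^2f_0+f_w,\qquad\alpha=\frac{|h|^2d}s,\qquad\beta=\frac{f_w\bar h\,d}{s^{3/2}}.$$
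*Then for all sufficiently small $\epsilon$ and all $n\ge n_0(\epsilon)$,*
$$R_n^{\rm lin}=\epsilon^2\int|\beta|^2+O(\epsilon^3),\qquad R_n^{\rm lin}-R_n=c_0\,\epsilon^3\sqrt{\ln(1/\epsilon)}\int\alpha|\beta|^2+O(\epsilon^3).$$
*A cubic estimator attains $R_n$ to within $O(\epsilon^3)$. The thresholds may depend on $f_0,f_w,d,h$, and the implied constants depend only on these functions.*

## 6 Minimax Regret for Large Uncertainty

We return to the model (5). Theorems 1 and 2 show that $R_n<R_n^{\rm diag}$ for small $\epsilon$ and long records. We now show that cubic estimators help for every finite band, and that the comparison with the diagonal model is reversed when there is no upper bound.

For $u=\infty$, the class consists of all integrable $f\ge l$, and (9) becomes $r=\sigma^4/(\sigma^2+l)$. This is still the linear minimax regret: Theorem 1 gives the lower bound, and $\hat{\mathbf x}=\mathbf y$ attains it.

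**Theorem 4 (Large uncertainty).** *Consider the model (5).*

1. *If $u<\infty$, there are $\gamma>0$ and $n_0$, depending only on $\epsilon$, such that for $n\ge n_0$ some cubic estimator has worst-case regret at most $(1-\gamma)r$.*
2. *If $u=\infty$, then for every $n$,*
$$R_n^{\rm diag}\le\frac r4,\qquad R_n\ge\frac{\lfloor2n/3\rfloor}{2n}\,r\ge\frac{n-1}{3n}\,r.$$

*Proof.* In the first part, implied constants may depend on $\epsilon$. Let $\lambda$ be as in (10), let $a=(1-1/\lambda)/\epsilon\in(0,1)$, and put $m=g+a$. Then $\lambda\Sigma-\mathbf I=\lambda\epsilon\mathbf T(m)$. For $1\le K\le n/2$ and $t>0$, take
$$\phi=\lambda\mathbf z-t\,\mathbf T(\hat m)\mathbf z,\qquad\hat m(\nu)=\frac1\epsilon\Big(\frac{\mathbf z^*\mathbf A_\nu\mathbf z}K-\frac1\lambda\Big).$$
Here $E\hat m(\nu)=\operatorname{Tr}(\mathbf A_\nu\mathbf T(m))/K$. The calculations in (18)–(20) give $\frac1nE\|\mathbf T(\hat m)\mathbf z\|^2=O(1)$ and
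$$\tfrac1nE\big[\mathbf z^*\mathbf T(\hat m)(\lambda\mathbf I-\Sigma^{-1})\mathbf z\big]=\lambda\epsilon\big(a^2+2ag_0+1-\mathcal V(g)\big)+O(1/K).$$
We have $g_0\ge-1$, and Proposition 1 with $J=1$ gives $\mathcal V\le4K\mathcal L$. Using (10),
$$\tfrac1nE\|\phi-\Sigma^{-1}\mathbf z\|^2\le2\lambda(\lambda-1)-\big(\tfrac12\lambda^2\epsilon^2-8t\lambda\epsilon K\big)\mathcal L(g)-2t\lambda\epsilon(1-a)^2+O(t/K+t^2).$$
Choosing first $K$ large and then $t$ small proves the first part.

For the second part, write $\hat{\mathbf x}=\mathbf y-\sigma^2\phi(\mathbf y)$. The regret is then $\sigma^4E\|\phi-\mathbf C_y^{-1}\mathbf y\|^2/n$, so by scaling we may assume $l=0$ and $\sigma=1$, which gives $r=1$.

In the diagonal model, use $\hat x_i=(1-e^{-|y_i|^2/4})y_i$ in the eigenbasis. If $y_i$ has variance $4/b$, where $0<b\le4$, its regret is
$$\varrho(b)=\frac{4b}{(b+2)^2}-\frac{2b^2}{(b+1)^2}+\frac b4 .$$
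This is below $1/4$, because
$$(b+1)^2(b+2)^2\big(1-4\varrho(b)\big)=b^3(4-b)(b+1)+\frac{(3b-2)^2(15b+23)+16}{27}.$$

For the stationary model, let $p=\lfloor2n/3\rfloor\ge1$, the case $n=1$ being trivial. Take
$$\mathbf x=\sqrt A\,\Psi(\vartheta),\qquad\Psi(\vartheta)=\sum_{j=1}^pa_j\mathbf e_{\nu_j},\qquad\vartheta=(a_j,\nu_j)_{j\le p},$$
with independent standard Gaussian amplitudes $a_j$ and uniform frequencies $\nu_j$. Given the frequencies, $\mathbf C_x$ is a limit of matrices $\mathbf T(f)$ with $f\ge0$. By Fatou's lemma, the regret of an estimator at such a limit is at most its worst-case regret. Since $\mathbf C_x$ has rank at most $p$, the matched estimator has MSE at most $p$. It thus suffices to show that every estimator satisfies $\liminf_{A\to\infty}E\|\hat{\mathbf x}-\mathbf x\|^2\ge3p/2$ under this prior.

Identify $\mathbb C^n$ with $\mathbb R^{2n}$, and let $\mathbf J$ be the Jacobian of $\Psi$. We claim that $\mathbf J$ has rank $3p$ almost everywhere. For distinct frequencies, its range is spanned by the complex span $\mathcal E$ of the $\mathbf e_{\nu_j}$ and the vectors $a_j\mathbf e'_{\nu_j}$. Confluent Vandermonde matrices are nonsingular, so any $k$ of the pairs $\{\mathbf e'_{\nu_j},i\mathbf e'_{\nu_j}\}$ span a real space of dimension $2\min(k,n-p)\ge k$ modulo $\mathcal E$.

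Rado's theorem [12] states that finite sets of vectors have linearly independent representatives if every $k$ of the sets together span dimension at least $k$. Some choice of $a_j\in\{1,i\}$ therefore gives rank $3p$. By analyticity, the rank is $3p$ on an open set $\Omega$ of full measure.

We finish with the integration by parts behind the van Trees inequality [13]. Let $\chi$ be smooth and compactly supported in $\Omega$, with $0\le\chi\le1$. Let $\mathbf J^+$ be the pseudoinverse, put $\Pi=\mathbf J\mathbf J^+$, and let $\mathbf v_k$ be the $k$th column of $A^{-1/2}\chi\mathbf J^+$. With $P$ the joint density of $(\vartheta,\mathbf y)$, define
$$\zeta_k=\frac{\operatorname{div}_\vartheta(P\mathbf v_k)}P=2\chi\,(\Pi\mathbf w)_k+O(A^{-1/2}),\qquad1\le k\le2n.$$
Integration by parts gives $E\langle\hat{\mathbf x}-\mathbf x,\zeta\rangle=E(\chi\operatorname{Tr}\Pi)=3p\,E\chi$. Each real noise coordinate has variance $1/2$, so $E\|\zeta\|^2\to6p\,E\chi^2\le6p\,E\chi$. By the Cauchy–Schwarz inequality,
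$$\liminf_{A\to\infty}E\|\hat{\mathbf x}-\mathbf x\|^2\ge\tfrac32p\,E\chi .$$
Letting $E\chi\to1$ completes the proof. □

## 7 Conclusion

For stationary complex Gaussian signals in white noise with constant spectral bounds, the diagonal model gives the exact linear minimax regret, but not in general the nonlinear one. For small uncertainty it predicts a relative gain of $O(\epsilon^2)$ from nonlinearity. The true gain for long records is $c_0\epsilon\sqrt{\ln(1/\epsilon)}+O(\epsilon)$, and a cubic estimator achieves it. Without an upper bound on the spectrum, the diagonal model instead understates the regret, asymptotically by a factor of at least $4/3$.

The main term in (11) dominates the remainder only by the factor $\sqrt{\ln(1/\epsilon)}$, and we make no claim about its numerical accuracy at moderate $\epsilon$. We have not determined the long-record value of $R_n$ for fixed $\epsilon$ or for $u=\infty$. Real-valued signals and random fields are also not treated here.

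## A Proof of Proposition 1

Let $\Gamma\ge0$ be as in (22). The densities $K^{-1}(1-|\tau|/K)_+$ and $2/(1+4\pi^2\tau^2)$ have Fourier transforms $\operatorname{sinc}^2(K\xi)$ and $e^{-|\xi|}$. Since $\omega_k\le e^{-|k|/n}$,
$$\mathcal V(g)=\frac1K\int_{\mathbb R}\Big(1-\frac{|\tau|}K\Big)_+\Gamma(\tau)\,d\tau,\qquad\mathcal L(g)\ge\int_{\mathbb R}\frac{2\,\Gamma(\tau)}{1+4\pi^2\tau^2}\,d\tau.\tag{27}$$

For $a,b,c\in[-1,1]$ we have $1-ac\le(1-ab)+(1-bc)$. Both sides are affine in each variable, so it suffices to check the values $\pm1$. It follows that $\Gamma$ is subadditive, a classical property in the theory of two-valued processes [14]. In particular, $\Gamma(j\tau)\le j\Gamma(\tau)$ for every positive integer $j$. Rescaling the first integral in (27) by $j$ gives
$$\mathcal V(g)\le\frac{j^2}K\int_{\mathbb R}\Big(1-\frac{j|\tau|}K\Big)_+\Gamma(\tau)\,d\tau .$$
Dividing by $j$ and summing,
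$$\Big(\sum_{j=1}^J\frac1j\Big)\mathcal V(g)\le\frac1K\int_{\mathbb R}\Phi(\tau)\Gamma(\tau)\,d\tau,\qquad\Phi(\tau)=\sum_{j=1}^Jj\Big(1-\frac{j|\tau|}K\Big)_+ .\tag{28}$$

Clearly $\Phi\le J^2$. Now let $x=|\tau|/K>0$, suppose that the sum has $N\ge1$ positive terms, and put $v=(N+\frac12)x$. Then
$$\Phi(\tau)=\frac{N(N+1)}2\Big(1-\frac{2v}3\Big)\le\frac{v^2(1-2v/3)}{2x^2}\le\frac1{6x^2}.$$
Hence $(1+4\pi^2\tau^2)\Phi(\tau)\le J^2+\frac23\pi^2K^2$ for all $\tau$. By (27), the right side of (28) is at most $(3J^2+2\pi^2K^2)\mathcal L(g)/(6K)$. □

## B Proof of Proposition 2

Let $E_0$, the norms $\|\cdot\|_p$ and the centered forms $Q$ refer to a standard Gaussian $\xi$. Let $L_\Delta$ be the likelihood ratio of covariance $\mathbf I+\Delta$ against $\mathbf I$. If $\Delta$ has eigenvalues $\delta_j$, then
$$X=\ln L_\Delta=\sum_j\frac{\delta_j}{1+\delta_j}(t_j-1)+\sum_j\Big(\frac{\delta_j}{1+\delta_j}-\ln(1+\delta_j)\Big),\qquad Q_\Delta=\sum_j\delta_j(t_j-1),$$
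where the $t_j$ are independent unit exponentials. For real $\mathbf a$ with $\|\mathbf a\|\le1/2$,
$$E_0\exp\sum_ja_j(t_j-1)=\prod_j\frac{e^{-a_j}}{1-a_j}\le e^{\|\mathbf a\|^2}.$$
By homogeneity, $\|\sum_ja_j(t_j-1)\|_p\le C_p\|\mathbf a\|$ for all $\mathbf a$. Thus, for $p\le12$ and small $\kappa$,
$$\|X\|_p=O(\kappa),\qquad\|X-Q_\Delta\|_p=O(\kappa^2),\qquad\|e^{|X|}\|_p=O(1).$$
Since $|e^X-1-X|\le X^2e^{|X|}$ and $|e^{-X}-1|\le|X|e^{|X|}$, Hölder's inequality yields
$$\|L_\Delta-1-Q_\Delta\|_4=O(\kappa^2),\qquad\|L_\Delta^{-1}-1\|_4=O(\kappa).$$

Let $N$, $\bar L$ and $Y$ be the averages over $(\theta,\Delta)$, with $\xi$ fixed, of $\theta L_\Delta$, $L_\Delta$ and $|L_\Delta^{-1}-1|$. Then $E(\theta|\xi)=N/\bar L$, and $1/\bar L\le1+Y$ by Jensen's inequality. Minkowski's inequality and $E\theta=0$ give
$$\|N-Q_{\mathbf M}\|_4=O(\kappa^2),\qquad\|Q_{\mathbf M}\|_4+\|Y\|_4=O(\kappa).$$
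Another application of Hölder's inequality gives
$$E\big(E(\theta|\xi)^2|\mathbf v^*\xi|^2\big)=E_0\frac{N^2|\mathbf v^*\xi|^2}{\bar L}\le E_0\big(Q_{\mathbf M}^2|\mathbf v^*\xi|^2\big)+O(\kappa^3),$$
and (4) completes the proof. □

## C Proof of Theorem 3

Write $f=f_0+\epsilon dg$ with $|g|\le1$. Below, $o(\cdot)$ refers to $n\to\infty$ with $\epsilon$ fixed, uniformly in $g$.

*Reduction.* Let $\mathbf S$ and $\mathbf G$ be the covariance of $\mathbf y$ and the MMSE matrix for $f=f_0$. Put
$$\mathbf z=\mathbf S^{-1/2}\mathbf y,\qquad\mathbf B=\mathbf S^{-1/2}\mathbf H,\qquad\mathbf N_g=\mathbf B\mathbf T(dg)\mathbf B^*,\qquad\mathbf P_g=(\mathbf I-\mathbf G\mathbf H)\mathbf T(dg)\mathbf B^*.$$
Then $\mathbf z$ has covariance $\Sigma=\mathbf I+\epsilon\mathbf N_g$. Since $(\mathbf G_f-\mathbf G)\mathbf C_y=\epsilon(\mathbf I-\mathbf G\mathbf H)\mathbf T(dg)\mathbf H^*$, we have
$$\mathbf G_f\mathbf y=\mathbf G\mathbf y+\epsilon\mathbf P_g\Sigma^{-1}\mathbf z.$$
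All these matrices have spectral norms bounded independently of $n$.

For a fixed bounded function $\varphi$, the description of $\mathbf T$ as a compression gives
$$\|\mathbf T(\varphi)\mathbf T(g)-\mathbf T(\varphi g)\|_F^2\le\sum_k\min(|k|,n)|\varphi_k|^2=o(n),$$
and likewise for the reverse product. Approximating $t^{-1/2}$ uniformly by polynomials, we find that $\mathbf B$ and $\mathbf I-\mathbf G\mathbf H$ differ from $\mathbf T(h/\sqrt s)$ and $\mathbf T(f_w/s)$ by $o(\sqrt n)$ in Frobenius norm. Consequently, $\mathbf N_g$ and $\mathbf P_g$ differ from $\mathbf T(\alpha g)$ and $\mathbf T(\beta g)$ by $o(\sqrt n)$.

Partition the circle, independently of $n$, into finitely many arcs $I_j$ on which $\alpha$ and $\beta$ vary by at most $\epsilon$. Replace these functions by step functions that take one of their values, $\alpha_j$ and $\beta_j$, on each arc. This changes the integrals in the theorem by $O(\epsilon)$, and for large $n$,
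$$\|\mathbf N_g-\mathbf T(\alpha g)\|_F+\|\mathbf P_g-\mathbf T(\beta g)\|_F=O(\epsilon\sqrt n).\tag{29}$$
Write $\hat{\mathbf x}=\mathbf G\mathbf y+\epsilon\psi(\mathbf z)$. As in Part 1 of the proof of Theorem 2, we may replace $\mathcal R/\epsilon^2$, at a cost of $O(\epsilon)$ in the minimax values, by
$$\rho=\tfrac1nE\|\psi-\mathbf T(\beta g)\mathbf z\|^2 .$$

For $\psi=0$ we have $\rho\le\int|\beta|^2+O(\epsilon)$. For linear $\psi$, the average of $\rho$ over $g\equiv\pm1$ is at least $(1-O(\epsilon))\|\mathbf T(\beta)\|_F^2/n$, and $\|\mathbf T(\beta)\|_F^2/n\to\int|\beta|^2$. This proves the formula for $R_n^{\rm lin}$.

*Localization.* With $K$ and $\eta$ as in Section 4, put $K_j=K/\alpha_j$ and $\eta_j=\epsilon^2\alpha_j^2K_j=\alpha_j\eta$. The relations (13) hold for $(K_j,\eta_j)$, uniformly in $j$. Let $g^j=g1_{I_j}$. Let $\mathcal L_j$ and $\mathcal V_j$ be the quantities (17), with parameter $K_j$, for the function equal to $g$ on $I_j$ and to $1$ elsewhere.

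The Fejér and triangular kernels concentrate at the origin as $n\to\infty$, so interactions between distinct arcs are $o(1)$. Therefore
$$\begin{aligned}\tfrac1n\|\mathbf T(\beta g)\|_F^2&=\sum_j|\beta_j|^2\big(|I_j|-\mathcal L_j\big)+o(1),\\ \sum_k\operatorname{sinc}^2(kK_j/n)|g^j_k|^2&=|I_j|-\mathcal V_j+o(1).\end{aligned}\tag{30}$$
In particular, $\sum_j\mathcal V_j\le1+o(1)$.

*Upper bound.* For $\nu\in I_j$, define $\mathbf A_\nu$ with $K_j$ in place of $K$, and take
$$\hat g(\nu)=\epsilon\alpha_j(\mathbf z^*\mathbf A_\nu\mathbf z-K_j),\qquad\psi=\mathbf T(\beta\hat g)\mathbf z .$$
As in (18), $\frac1nE\|\psi\|^2\le\frac23\eta\int\alpha|\beta|^2+O(\epsilon)$. As in (19), the cross term is
$$\epsilon^2\sum_j\alpha_j\bar\beta_j\int_{I_j}\operatorname{Tr}(\mathbf A_\nu\mathbf N_g)\,\mathbf e_\nu^*\mathbf T(\beta g)\mathbf e_\nu\,d\nu+O(\epsilon).$$
We may replace $\mathbf N_g$ here by $\mathbf T(\alpha g)$. Indeed, their difference $\mathbf Z$ is Hermitian, and by (29),
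$$\int|\operatorname{Tr}(\mathbf A_\nu\mathbf Z)|\,d\nu\le\int\operatorname{Tr}(\mathbf A_\nu|\mathbf Z|)\,d\nu\le\frac{\max_jK_j}n\operatorname{Tr}|\mathbf Z|=O(\epsilon K).$$
By concentration of the kernels, (20) applied to $g^j$, and (30), the cross term then equals
$$\sum_j|\beta_j|^2\eta_j\big(|I_j|-\mathcal V_j\big)+O(\epsilon)+o(1).$$
Proposition 1 gives $\mathcal L_j\ge(2\eta_j-O(\epsilon))\mathcal V_j$. Combining these estimates with $\sum_j\mathcal V_j\le1+o(1)$, we obtain for large $n$
$$\sup_g\rho\le\int|\beta|^2-\tfrac43\eta\int\alpha|\beta|^2+O(\epsilon).\tag{31}$$

*Lower bound.* Use the prior of Section 4 independently on each $I_j$, with cell width $K_j/n$ and $\lfloor n|I_j|/(K_j\ln K_j)\rfloor$ blocks. For the function defining $\mathcal L_j$,
$$E\,\Gamma(\tau)\le|I_j|\min\Big\{1,\frac{|\tau|}{K_j}\Big(1+\frac1{\ln K_j}\Big)\Big\}+\min\Big\{1,\frac{2|\tau|}n\Big\},$$
where the last term accounts for the endpoints of $I_j$. As in (23), $E\mathcal L_j\le|I_j|(\frac23\eta_j+O(\epsilon))+o(1)$. By (30), for large $n$,
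$$\tfrac1nE\|\mathbf T(\beta g)\mathbf z\|^2\ge\int|\beta|^2-\tfrac23\eta\int\alpha|\beta|^2-O(\epsilon).\tag{32}$$

The Bayes rule is $\mathbf T(\beta\bar g)\mathbf z$. The argument for (25), with $\mathbf N_g$ in place of $\mathbf T(g)$, gives
$$\tfrac1nE\|\mathbf T(\beta\bar g)\mathbf z\|^2\le(1+O(\epsilon))\,\epsilon^2\int|\beta(\nu)|^2\|\mathbf N_{c_\nu}\|_F^2\,d\nu+O(\epsilon).$$
Put $\mathbf U=\mathbf B^*\mathbf B$ and $\mathbf X=\mathbf T(dc_\nu)$. By the Cauchy–Schwarz inequality and (2),
$$\|\mathbf N_{c_\nu}\|_F^2=\operatorname{Tr}(\mathbf U\mathbf X\mathbf U\mathbf X)\le\operatorname{Tr}(\mathbf U^2\mathbf X^2)\le\operatorname{Tr}\big(\mathbf U^2\mathbf T(d^2c_\nu^2)\big).$$
For $\mu\in I_j$ we have $\int|\beta(\nu)|^2c_\nu(\mu)^2\,d\nu\le2|\beta_j|^2K_j/(3n)$. Hence
$$\epsilon^2\int|\beta|^2\|\mathbf N_{c_\nu}\|_F^2\,d\nu\le\frac{2\eta}{3n}\operatorname{Tr}\Big(\mathbf U^2\mathbf T\big(d^2|\beta|^2/\alpha\big)\Big)=\tfrac23\eta\int\alpha|\beta|^2+O(\epsilon)+o(1),$$
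because $\|\mathbf U^2-\mathbf T(|h|^4/s^2)\|_F=o(\sqrt n)$. Subtracting the resulting bound on $\frac1nE\|\mathbf T(\beta\bar g)\mathbf z\|^2$ from (32) gives a lower bound on the Bayes risk that matches (31). □
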